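# The Factor Two Is Optimal for Unconstrained Min-Max Regret with Ellipsoidal Uncertainty under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** For minmax regret problems with ellipsoidal uncertainty, the midpoint solution is a 2-approximation. Chassein and Goerigk showed that it is even optimal if the problem is unconstrained and the ellipsoid is axis-parallel. We determine how far these results can be improved. Under the randomized exponential time hypothesis, no polynomial-time algorithm achieves a ratio of $2-\varepsilon$ for the unconstrained problem with a general ellipsoid, and the regret of a given solution cannot be approximated within any constant. For every fixed $\delta>0$, both statements remain true if all pairwise correlations between the $n$ costs are at most $n^{-1+\delta}$ in absolute value. This exponent is sharp, as the midpoint solution is asymptotically optimal for correlations of order $o(1/n)$.

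**Keywords:** robust optimization; minmax regret; ellipsoidal uncertainty; inapproximability; exponential time hypothesis

## 1 Introduction

Let a combinatorial problem
$$\min\{c^Tx : x\in\mathcal X\subseteq\{0,1\}^n\}$$
be given, whose cost vector is only known to lie in a set $\mathcal U$. Its minmax regret counterpart asks for a solution $x\in\mathcal X$ that minimizes
$$Reg(x)=\max_{c\in\mathcal U}\Big(c^Tx-\min_{y\in\mathcal X}c^Ty\Big).$$
We refer to [KY97, ABV09] for surveys.

The standard approximation method is to solve the nominal problem at the midpoint of $\mathcal U$. [KZ06] proved that this loses a factor of at most 2 for interval sets, and [Con12] obtained the same guarantee for sets with a point of symmetry. The published lower bounds that we know of stay well below 2. For interval sets, [KZ26] recently showed a bound of $4/3$ for assignment under the Unique Games Conjecture, and a bound of about $1.0025$ for spanning trees.

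Chassein and Goerigk [CG16] began the study of combinatorial minmax regret problems with ellipsoidal sets. One of their two test cases is the unconstrained problem $\mathcal X=\{0,1\}^n$. For axis-parallel ellipsoids, they found that the midpoint solution is optimal, although evaluating the regret is NP-hard. For general ellipsoids, they proved NP-hardness by a reduction from partition. This leaves open every possibility between an approximation scheme and the factor 2. We are not aware of later work that narrows the range.

In this paper we close the range, assuming the randomized exponential time hypothesis (rETH). The factor 2 is best possible without any constraints, and with costs that are almost uncorrelated.

The idea can be seen in a small example. Let all items of a set $S$ have the same cost $\gamma\in[-1,1]$, and let all other items have positive cost. Choosing nothing gives regret $|S|$, while choosing half of $S$ gives $|S|/2$. We construct an ellipsoid that behaves like this example, but in which finding any substantial part of $S$ reveals a satisfying assignment of a formula. Most of the work lies in showing that no other direction of the ellipsoid creates significant regret. A gap in the optimal value would not be enough, since the axis-parallel case shows that finding a solution can be easier than evaluating it.

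Several ingredients have predecessors. Zero sets of random polynomials were used for gap reductions in [BKN21]. Bounding the size of a point set through its Hilbert function is a classical method; see [CL69, NW15]. Moment bounds related to ours appear for the short code [BGH+15] and for stabilizer states [GNW21]. Using a sphere to exclude lines goes back to [Beh46]. The evaluation problem resembles sparse principal component analysis, for which [CPR16] excluded constant ratios under the small-set expansion hypothesis.

In Section 2 we prove the lower bounds under rETH, and transfer them to selection, spanning tree, shortest path and assignment problems. In Section 3 we show that the unconstrained problem admits ratios below 2 if the correlations are $o(1/n)$, or if the ellipsoid is centered at the origin. Section 4 concludes with open questions.

## 2 Complexity Results

### 2.1 Problem Definition

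We consider ellipsoids $\mathcal U=\{\hat c+C\xi:\|\xi\|_2\le1\}$ with rational data, where $C$ may be rectangular. With $A=CC^T$, the *correlation* of $\mathcal U$ is the smallest $\rho\ge0$ such that
$$|A_{ij}|\le\rho\sqrt{A_{ii}A_{jj}}\qquad\text{for all }i\ne j.$$
Axis-parallel ellipsoids have correlation 0.

As in [CG16], the unconstrained problem is denoted by $(UP)$. Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. Maximizing first over $y$, or first over $c$, gives
$$Reg(x)=\max_{c\in\mathcal U}\Big(\sum_{i:x_i=1}c_i^++\sum_{i:x_i=0}c_i^-\Big)=\max_{y\in\{0,1\}^n}\Big(\hat c^T(x-y)+\|C^T(x-y)\|_2\Big).\tag{1}$$
The *evaluation problem* is to compute $Reg(x)$ for a given $x$. The *solution problem* is to find an $x$ that attains $OPT=\min_xReg(x)$.

We use rETH, the randomized version of the hypothesis of [IP01], in the following form: no randomized algorithm with error probability at most $1/3$ decides 3-SAT on $N$ variables in time $2^{o(N)}$.

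We call a randomized algorithm *fast* if it succeeds with probability at least $2/3$ and runs in time $|I|^{o(\log\log|I|)}$ on inputs of length $|I|$. This includes all polynomial-time algorithms.

We write $[q]=\{1,\dots,q\}$ and use two known lemmas.

**Lemma 1** (See [MVV87]). *Give the elements of a $q$-element set independent uniform weights from $[2q]$. Then any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$.*

**Lemma 2.**

(a) *Over $\mathbb R$, or over $\mathbb F_p$ with $p>B$, an affine subspace of dimension $r$ contains at most $B^r$ points of $[B]^q$.*

(b) (See [Sch80]) *A nonzero real polynomial of degree at most $r$ in $k$ variables has at most $rB^{k-1}$ zeros in $[B]^k$.*

Part (a) holds because the projection onto some $r$ coordinates is injective on the subspace.

### 2.2 Encoding Assignments as Affine Subspaces

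Fix a constant $\tau\in(0,1/2]$ such that $1/\tau$ is an integer. Let a 3-SAT formula with $N$ variables and no repeated clauses be given, where $N$ is sufficiently large. Set
$$B=\frac{81}{\tau^2},\qquad \ell=\Big\lfloor\frac{\log_2N}{20}\Big\rfloor,\qquad k=2^\ell,\qquad m=\Big\lceil \frac N\ell\Big\rceil,\qquad M=B^k,\qquad d=\binom{k+2}{2}.$$

After adding unused variables, we arrange the variables in $m$ blocks of length $\ell$. We identify $\{0,1\}^\ell$ with $[k]$, so that an assignment is a vector $w\in[k]^m$. For $b\in\mathbb R^k$, let $b_w=(b_{w_1},\dots,b_{w_m})$. The assignment $w$ is represented by the $k$-dimensional subspace
$$E_w=\{(b,b_w):b\in\mathbb R^k\}\subseteq\mathbb R^{k+m}.$$

The variable at position $t$ of block $i$ receives an independent uniform weight $g_{it}\in[2m\ell]$. The weight of an assignment is the total weight of its true variables.

The *pattern* of a clause lists the sign of each of its three literals and its position within its block. There are at most $8\ell^3$ patterns. A clause is determined by its pattern and by the blocks $i_1,i_2,i_3$ of its literals, which need not be distinct. We use the following *test polynomials* in $z\in\mathbb R^m$:
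$$\begin{aligned}
P_r(z)&=\sum_{i\in[m]}z_i^r&&\text{for }r=2,3,4,\\
P'_t(z)&=\sum_{i\in[m]}g_{it}z_i&&\text{for }t\in[\ell],\\
P''_\pi(z)&=\sum_{\text{clauses with pattern }\pi}z_{i_1}z_{i_2}^2z_{i_3}^4&&\text{for each pattern }\pi.
\end{aligned}$$

The *signature* of $w$ is the list of polynomials $P(b_w)\in\mathbb Z[b]$, one for each test $P$. We call a list $\Gamma=(\Gamma_P)_P$ of polynomials in $b$ *admissible* if all its coefficients lie in $\{0,\dots,N^4\}$ and the following conditions hold:

- There are integers $m_j\ge0$ with sum $m$ such that $\Gamma_{P_r}=\sum_jm_jb_j^r$ for $r=2,3,4$.
- Each $\Gamma_{P'_t}$ is a linear form.
- Each $\Gamma_{P''_\pi}$ only contains monomials $b_{j_1}b_{j_2}^2b_{j_3}^4$ for which the block values $j_1,j_2,j_3$ make at least one literal of the pattern $\pi$ true.

Such a list is described by $O(k^3\ell^3)$ coefficients. All admissible lists can therefore be enumerated in time $2^{o(N)}$. An admissible list is *empty* if it is the signature of no assignment, and *isolating* if it is the signature of exactly one.

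**Lemma 3.** *An assignment satisfies the formula if and only if its signature is admissible. If the formula is satisfiable, an isolating list exists with probability at least $1/2$.*

*Proof.* The monomial $b_{j_1}b_{j_2}^2b_{j_3}^4$ determines $(j_1,j_2,j_3)$, since the subsets of $\{1,2,4\}$ have distinct sums. A signature thus meets the third condition exactly if every clause is satisfied. It always meets the other conditions. This proves the first claim.

The coefficient of $b_j$ in $P'_t(b_w)$ is $\sum_{i:w_i=j}g_{it}$, so the signature determines the weight of $w$. The second claim follows by applying Lemma 1 to the family of satisfying assignments. ∎

For an admissible list $\Gamma$, we define
$$\Omega=\{(b,z)\in[B]^{k+m}:P(z)=\Gamma_P(b)\text{ for all tests }P\}.$$

**Lemma 4.** *Let $E$ be a real affine subspace of dimension at most $k$ that contains more than $7B^{k-1}$ points of $\Omega$. Then $E=E_w$ for an assignment $w$ with signature $\Gamma$.*

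*Proof.* By Lemma 2(a), $E$ has dimension $k$. Parametrize it by $k$ of the coordinates. Each polynomial $P(z)-\Gamma_P(b)$ has degree at most 7, so by Lemma 2(b) it vanishes on all of $E$.

If $(0,h)$ is a direction of $E$ and $(b,z)\in E$, then $\|z+th\|_2^2=\Gamma_{P_2}(b)$ for all $t\in\mathbb R$. This forces $h=0$. Hence $E=\{(b,Wb+z^0):b\in\mathbb R^k\}$ for some matrix $W$ and vector $z^0$. At $b=0$, the test $P_2$ gives $z^0=0$.

We now compare coefficients in the identities $P_r(Wb)=\sum_jm_jb_j^r$. For $j\neq j'$, the coefficient of $b_j^2b_{j'}^2$ gives $\sum_iW_{ij}^2W_{ij'}^2=0$. So each row of $W$ has at most one nonzero entry. The coefficient of $b_j^r$ gives $\sum_iW_{ij}^r=m_j$ for $r=2,3,4$, and therefore
$$\sum_iW_{ij}^2(W_{ij}-1)^2=0.$$
Thus $W$ is a 0/1-matrix with $\sum_jm_j=m$ ones, exactly one in each row. This means that $Wb=b_w$ for some assignment $w$. Since all tests hold on $E$, its signature is $\Gamma$. ∎

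For $X\subseteq[B]^{k+m}$, consider the matrix that evaluates all monomials of degree at most 2 at the points of $X$. Let $\operatorname{rk}(X)$ be its rank over $\mathbb Q$. Subsets of a $k$-dimensional affine subspace have rank at most $d$. The next lemma shows that all other sets of rank at most $d$ are small.

**Lemma 5.** *If $\operatorname{rk}(X)\le d$ and the affine hull of $X$ has dimension at least $k+1$, then $|X|\le4B^{k-1}$.*

*Proof.* Fix a monomial order that compares degrees first. Call a monomial *standard* if, as a function on $X$, it is not a linear combination of smaller monomials.

The standard monomials form a basis of the functions on $X$, so there are $|X|$ of them. They are closed under taking divisors, and all their exponents are less than $B$. Exactly $\operatorname{rk}(X)$ of them have degree at most 2, and at least $k+1$ have degree 1. Since $d=1+k+\binom{k+1}{2}$, fewer than $\binom{k+1}{2}$ have degree 2.

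We delete the standard variables one at a time. A *partner* of a remaining variable $v$ is a remaining variable $v'$, possibly $v$ itself, such that $vv'$ is standard. In each step we delete a variable with the fewest partners, and call this number $r$ the *value* of the step.

A step of value $r$ removes exactly $r$ standard monomials of degree 2. It removes at most $B^r$ standard monomials altogether, because each of them is $v$ times a monomial in the partners of $v$.

Just before a step of value $r\ge1$, at least $\binom{r+1}{2}$ standard monomials of degree 2 remain. Indeed, if exactly $r$ variables remain, then all their pairwise products and squares are standard. If at least $r+1$ remain, then each has at least $r$ partners, and each monomial is counted at most twice. In particular, all values are at most $k-1$.

Let $h$ be the number of steps of value $r=k-j$, where $1\le j\le k-1$. If $h\ge1$, the moment before the last such step shows that
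$$(h-1)r\le\binom{k+1}{2}-\binom{r+1}{2}=jr+\binom{j+1}{2}.$$
Hence $h\le\binom{j+2}{2}$. The steps of value 0 and the constant monomial account for at most $d=\binom{k+2}{2}$ monomials. As $B\ge12$, we get
$$|X|\le\sum_{j=1}^k\binom{j+2}{2}B^{k-j}\le\sum_{j\ge1}3^jB^{k-j}\le4B^{k-1}.\qquad∎$$

If $\Gamma$ is isolating with assignment $w$, let $H=E_w\cap[B]^{k+m}$. Then $H\subseteq\Omega$ and $|H|=M$. If $\Gamma$ is empty, let $H=\emptyset$.

**Corollary 1.** *Let $\Gamma$ be empty or isolating. If $X\subseteq\Omega$ satisfies $\operatorname{rk}(X)\le d$ and $|X|>7B^{k-1}$, then $X\subseteq H$ and $\operatorname{rk}(X)=d$. In particular, $\operatorname{rk}(H)=d$ in the isolating case.*

*Proof.* Lemmas 4 and 5 give $X\subseteq H$. If $\operatorname{rk}(X)<d$, then a nonzero polynomial in $b$ of degree at most 2 vanishes on $X$. This contradicts Lemma 2(b). ∎

### 2.3 Construction of the Uncertainty Set

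Let $L=(d+1)(8d+12)$, which is even. Choose a prime $p$ with $B^{L^2}\le p\le2B^{L^2}$, and set
$$\mu=p^{-d},\qquad\theta=p^{-1/(4d+6)}.$$
In the matrix that defines $\operatorname{rk}(X)$, every minor of order at most $d+1$ has absolute value at most $((d+1)B^2)^{d+1}<p$. Hence $\min(\operatorname{rk}(X),d+1)$ is the same over $\mathbb Q$ and over $\mathbb F_p$.

Let $Q$ be a uniformly random polynomial of degree at most 2 in $k+m$ variables over $\mathbb F_p$. It vanishes on a given set of rank $r\le d+1$ with probability $p^{-r}$. For $\omega\in\Omega$, define
$$Y_\omega=\mathbf 1[Q(\omega)=0]-\frac1p.$$
We first bound linear combinations of these variables in which all coefficients are small.

**Lemma 6.** *If $\xi\in\mathbb R^\Omega$ satisfies $\|\xi\|_2\le1$ and $\|\xi\|_\infty\le\theta$, then*
$$\mathbb E\Big[\Big(\sum_{\omega}\xi_\omega Y_\omega\Big)^L\Big]\le p^{-d-1}.$$

*Proof.* We expand the power into a sum over tuples $(\omega_1,\dots,\omega_L)$. For one such tuple, let $\bar\omega_j=(1,\omega_j)$ as a column vector over $\mathbb F_p$. Let $F$ be the linear span of these vectors, and let $r=\dim F$.

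The entries of $\bar\omega\bar\omega^T$ are the monomials of degree at most 2 in $\omega$. Using $Y_\omega=\frac1p\sum_{\lambda\ne0}\exp(2\pi\mathrm i\lambda Q(\omega)/p)$, we find
$$\mathbb E\prod_{j=1}^LY_{\omega_j}=p^{-L}\Big|\Big\{\lambda\in(\mathbb F_p\setminus\{0\})^L:\sum_j\lambda_j\bar\omega_j\bar\omega_j^T=0\Big\}\Big|.\tag{2}$$
The first column of the matrix equation is $\sum_j\lambda_j\bar\omega_j=0$. So the value of (2) lies in $[0,p^{-r}]$.

Suppose that this value is positive, and take a solution $\lambda$. Let $I\subseteq[L]$ index a basis of $F$. Since all $\lambda_j$ are nonzero, the matrix $\sum_{j\in I}\lambda_j\bar\omega_j\bar\omega_j^T$ has column space $F$. It equals $-\sum_{j\notin I}\lambda_j\bar\omega_j\bar\omega_j^T$, so the vectors outside $I$ span $F$ as well. Hence there is a set $J$, disjoint from $I$, that indexes a second basis.

There are at most $3^L$ pairs $(I,J)$. Fix one with $|I|=|J|=r$. For $\alpha\in\Omega^r$, let $\xi_\alpha=\prod_j|\xi_{\alpha_j}|$. Write $\alpha\sim\beta$ if the two tuples give bases of the same space. This relation is symmetric, and by Lemma 2(a) each $\alpha$ is related to at most $B^{r^2}$ tuples. Therefore
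$$\sum_{\alpha\sim\beta}\xi_\alpha\xi_\beta\le\sum_{\alpha\sim\beta}\frac{\xi_\alpha^2+\xi_\beta^2}{2}\le B^{r^2}\|\xi\|_2^{2r}\le B^{r^2}.$$

Each of the other $L-2r$ vectors lies in $F$. It has at most $B^r$ possible values, and its coefficient is at most $\theta$ in absolute value. Since $1/p\le\theta^2$, the pair $(I,J)$ contributes at most
$$p^{-r}B^{r^2}(B^r\theta)^{L-2r}\le B^{L^2}\theta^L.$$
The whole moment is thus at most $(3B^L\theta)^L$. Finally, $3B^L\le B^{L(d+1)}\le p^{1/(8d+12)}=\theta^{-1/2}$, which gives the bound $\theta^{L/2}=p^{-d-1}$. ∎

Let $\Gamma$ be empty or isolating. Let $\chi=1$ if $H\ne\emptyset$ and $Q$ vanishes on $H$, and let $\chi=0$ otherwise. In the isolating case, $\Pr[\chi=1]=\mu$. We define three vectors in $\mathbb R^\Omega$:
$$v=\frac{(Y_\omega)_{\omega\in\Omega}}{\sqrt M},\qquad u=\frac{\mathbf 1_H}{\sqrt M},\qquad e=v-\chi u.$$
The vector $v$ will describe one item, and $u$ is the hidden direction. The next lemma bounds the remainder $e$ in every direction, on the scale of the small probability $\mu$.

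**Lemma 7.** *For every $\xi$ with $\|\xi\|_2\le1$, we have $\mathbb E\big[(|e^T\xi|-\tau)^+\big]\le\tau\mu/4$.*

*Proof.* Let $J=\{\omega\in\Omega\setminus H:|\xi_\omega|>\theta\}$. Then $|J|\le\theta^{-2}$ and $\sum_{\omega\in J}|\xi_\omega|\le\theta^{-1}\le p$. We write $\sqrt M\,e^T\xi=f_1+f_2+f_3$, where
$$f_1=\sum_{\omega\in H}\xi_\omega(Y_\omega-\chi),\qquad f_2=\sum_{\omega\in J}\xi_\omega Y_\omega,\qquad f_3=\sum_{\omega\notin H\cup J}\xi_\omega Y_\omega.$$
Set $\kappa=\sqrt{7B^{k-1}}+1$.

If $\chi=1$, then $|f_1|\le\sqrt M/p\le1$. If $\chi=0$ and $H\neq\emptyset$, then the zeros of $Q$ in $H$ have rank less than $d$, since otherwise $Q$ would vanish on all of $H$. By Corollary 1, there are at most $7B^{k-1}$ such zeros. By the Cauchy–Schwarz inequality, $|f_1|\le\kappa$ in all cases.

If the zeros of $Q$ in $J$ have rank at most $d$, then Corollary 1 and $J\cap H=\emptyset$ show in the same way that $|f_2|\le\kappa$. Otherwise, $Q$ vanishes on some $d+1$ points of $J$ that have rank $d+1$. This has probability at most $\theta^{-2(d+1)}p^{-d-1}$. As $|f_2|\le\theta^{-1}$ always holds,
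$$\mathbb E\big[(|f_2|-\kappa)^+\big]\le\theta^{-(2d+3)}p^{-d-1}=\mu/\sqrt p.$$

Lemma 6 gives $\mathbb E[(|f_3|-1)^+]\le\mathbb E[f_3^L]\le\mu/p$. Since $2\kappa+1\le9\sqrt{B^{k-1}}=\tau\sqrt M$, the expectation in the claim is at most $2\mu/\sqrt p\le\tau\mu/4$. ∎

We can now define the instance of $(UP)$. Fix a constant integer $a\ge2$, and set
$$G=B^{k+m},\qquad R=\frac{G}{\tau\mu},\qquad n=R^{2a},\qquad s=\mu n,\qquad\sigma=\tau\mu\sqrt n.$$
Draw independent polynomials $Q_1,\dots,Q_n$, and let $V$ be the matrix whose rows are the corresponding vectors $v_1^T,\dots,v_n^T$. The ellipsoid $\mathcal U_\Gamma$ is given by
$$\hat c=\tau\mathbf 1,\qquad C=(V\;\;\sigma I_n).$$
All data are rational, as $k$ is even. The construction uses $\Omega$ but not $H$, so it can be carried out for every admissible list.

**Lemma 8.** *The ellipsoid $\mathcal U_\Gamma$ is full-dimensional and has correlation at most $n^{-1+1/a}$. It can be constructed in time $2^{O(N/\log N)}$, and any fast algorithm runs on it in time $2^{o(N)}$.*

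*Proof.* We have $CC^T=VV^T+\sigma^2I_n\succ0$. The off-diagonal entries are at most $G$ in absolute value, and the diagonal entries are at least $\sigma^2=nG^2/R^2$. So the correlation is at most $R^2/n=n^{-1+1/a}$.

Furthermore, $\log R=O(m+k+dL^2)=O(m+k^{10})=O(N/\log N)$. Every step of the construction, including the search for $p$, takes time polynomial in $R$. The encoding length therefore satisfies $\log|I|=O(N/\log N)$ and $\log\log|I|=O(\log N)$. ∎

**Lemma 9.** *Let $\Gamma$ be empty or isolating. With probability at least $1-\exp(-R)$, the following statements hold.*

(a) *If $\Gamma$ is empty, then $Reg(0)\le2\tau s$.*

(b) *If $\Gamma$ is isolating, then $OPT\le(\frac12+6\tau)s$.*

(c) *If $\Gamma$ is isolating, then every $x\in\{0,1\}^n$ satisfies*
$$Reg(x)\ge\max\big\{\|V^Tx\|_2,\ (1-3\tau)s-u^TV^Tx\big\}.$$

*Proof.* Let $\chi_i$ and $e_i$ belong to $Q_i$, and let $S=\{i:\chi_i=1\}$. We first show that, with the stated probability,
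$$\sum_{i=1}^n(|e_i^T\xi|-\tau)^+\le\tau s\qquad\text{for all }\|\xi\|_2\le1,\tag{3}$$
and that in the isolating case also
$$(1-\tau)s\le|S|\le(1+\tau)s.\tag{4}$$

Since $\|e_i\|_2\le\sqrt G$, each summand of (3) lies in $[0,\sqrt G]$ and is $\sqrt G$-Lipschitz in $\xi$. The unit ball has a net of radius $\tau\mu/(4\sqrt G)$ with at most $(12R)^G$ points. By Lemma 7 and Hoeffding's inequality, the sum at a fixed net point exceeds $\tau s/2$ with probability at most
$$\exp\big(-n\tau^2\mu^2/(8G)\big)\le\exp(-GR^2/8).$$
Moving from any $\xi$ to its nearest net point changes the sum by at most $\tau s/4$. Again by Hoeffding's inequality, (4) fails with probability at most $2\exp(-2n\tau^2\mu^2)\le2\exp(-2R^2)$. For large $N$, the total failure probability is less than $\exp(-R)$.

Now assume that these bounds hold. Every scenario has the form $c_i=\tau+v_i^T\xi+\sigma\xi'_i$ with $\|(\xi,\xi')\|_2\le1$. We rewrite it as
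$$c_i=\tau+\gamma\chi_i+\eta_i,\qquad\text{where }\gamma=u^T\xi\in[-1,1]\text{ and }\eta_i=e_i^T\xi+\sigma\xi'_i.$$
Let $\Delta_i=(|\eta_i|-\tau)^+$. Since $\sigma\|\xi'\|_1\le\sigma\sqrt n=\tau s$, inequality (3) gives $\sum_i\Delta_i\le2\tau s$. Moreover,
$$c_i^-\le\Delta_i\quad\text{for }i\notin S,\qquad\quad|c_i-\gamma|\le2\tau+\Delta_i\quad\text{for }i\in S.$$

If $\Gamma$ is empty, then $S=\emptyset$, and (a) follows from (1).

For (b), let $x$ select $\lfloor|S|/2\rfloor$ items of $S$ and nothing else. At most one of $\gamma^+$ and $\gamma^-$ is nonzero. Using (1), (4) and $\tau s\ge1$, we get
$$Reg(x)\le\lceil|S|/2\rceil+2\tau|S|+2\tau s\le\big(\tfrac12+6\tau\big)s.$$

The first bound in (c) follows from (1) with $y=0$. For the second, take $\xi=-u$, $\xi'=0$ and $y=\mathbf 1_S$. Each $i\in S$ has $v_i^Tu=1-1/p\ge1-\tau$, so
$$c^T(x-y)\ge(1-2\tau)|S|-u^TV^Tx\ge(1-3\tau)s-u^TV^Tx.\qquad∎$$

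### 2.4 The Unconstrained Combinatorial Problem

We begin with the evaluation problem.

**Theorem 1.** *Assume rETH, and fix $K\ge1$ and $\delta>0$. No fast algorithm for $(UP)$ computes a number between $Reg(0)$ and $K\cdot Reg(0)$. This holds even for full-dimensional ellipsoids with correlation at most $n^{-1+\delta}$.*

*Proof.* Choose $a\ge\max(2,1/\delta)$, and choose $\tau$ with $2K\tau<1-3\tau$. Suppose that such an algorithm exists. Given a formula, we draw the weights and construct $\mathcal U_\Gamma$ for every admissible list $\Gamma$. On each instance, we run the algorithm $N$ times and take the median. We accept if some median exceeds $2K\tau s$. By Lemma 8, this takes time $2^{o(N)}$.

There are $2^{o(N)}$ lists. So with probability $1-o(1)$, all medians are valid estimates and the conclusion of Lemma 9 holds for all empty and isolating lists.

If the formula is unsatisfiable, all lists are empty by Lemma 3, and Lemma 9(a) shows that we reject. If it is satisfiable, an isolating list exists with probability at least $1/2$. For this list, Lemma 9(c) gives $Reg(0)\ge(1-3\tau)s$, and we accept. Two independent runs of the procedure thus decide 3-SAT in a way that contradicts rETH. ∎

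We now turn to the solution problem. The proof extracts an assignment from an approximate solution without evaluating its regret.

**Theorem 2.** *Assume rETH, and fix $\varepsilon\in(0,1)$ and $\delta>0$. No fast algorithm for $(UP)$ finds a solution $x$ with $Reg(x)\le(2-\varepsilon)OPT$. This holds even for full-dimensional ellipsoids with correlation at most $n^{-1+\delta}$ whose midpoint costs are all equal and positive.*

*Proof.* Choose $a\ge\max(2,1/\delta)$ and $\tau\le\varepsilon/60$. Let $\Gamma$ be isolating with assignment $w$, and assume that the conclusion of Lemma 9 holds. Let $x$ be a $(2-\varepsilon)$-approximate solution, and set $\zeta=V^Tx$.

By Lemma 9(b), $Reg(x)\le(1-\varepsilon/2+12\tau)s$. Lemma 9(c) then gives
$$\|\zeta\|_2\le s\qquad\text{and}\qquad u^T\zeta\ge(\varepsilon/2-15\tau)s\ge\varepsilon s/4.$$
From $x$ we can compute the set
$$T=\Big\{\omega\in\Omega:\zeta_\omega\ge\frac{\varepsilon s}{8\sqrt M}\Big\}.$$
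The norm bound implies $|T|\le64M/\varepsilon^2$. Splitting $H$ into $H\setminus T$ and $H\cap T$, and applying the Cauchy–Schwarz inequality to the second part, we get
$$\frac{\varepsilon s}{4}\le u^T\zeta\le\frac{\varepsilon s}{8}+s\sqrt{\frac{|H\cap T|}{M}}.$$
Hence $|H\cap T|\ge\varepsilon^2M/64>B^{k-1}$. By Lemma 2(a), some $k+1$ points of $T$ have affine hull $E_w$.

We enumerate all $2^{O(k^2)}$ subsets of $T$ of size $k+1$. Whenever the affine hull has the form $E_{w'}$, we read off $w'$ and check whether it satisfies the formula. This search finds $w$, which is satisfying by Lemma 3.

Now suppose that a fast $(2-\varepsilon)$-approximation algorithm exists. Given a formula, we draw the weights, run the algorithm on $\mathcal U_\Gamma$ for every admissible $\Gamma$, and perform the search whenever $|T|\le64M/\varepsilon^2$. By Lemma 8, the total time is $2^{o(N)}$. If the formula is satisfiable, we find a satisfying assignment with probability at least $1/3-o(1)$. Otherwise we never find one. A constant number of repetitions contradicts rETH. ∎

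The midpoint solution has ratio at most 2 for every ellipsoid [Con12, CG16]. Under rETH, the approximation threshold of $(UP)$ is therefore exactly 2.

### 2.5 Constrained Problems

Since $(UP)$ is contained in many other problems, the lower bounds carry over.

**Corollary 2.** *Assume rETH. For each of the following problems, with possibly degenerate ellipsoids contained in the nonnegative orthant, no fast algorithm achieves a constant ratio for the evaluation problem or a constant ratio below 2 for the solution problem:*

- *selecting exactly half of the items;*
- *spanning tree and shortest path, in a chain of pairs of parallel edges;*
- *assignment, in a disjoint union of 4-cycles.*

*Proof.* Take an instance of $(UP)$ with $n$ items, and let $\Lambda=\max_i(|\hat c_i|+\sum_j|C_{ij}|)$. We use $n$ pairs of items, $n$ pairs of parallel edges, or $n$ cycles, respectively. One marked element of the $i$th pair or cycle has cost $\Lambda+c_i\ge0$. All other elements have cost $\Lambda$.

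In each problem, all feasible solutions have the same cardinality. The cost of a solution is therefore a constant plus $c^Tx$, where $x$ records the marked elements it uses. Every $x\in\{0,1\}^n$ occurs, so regret values are preserved. ∎

## 3 Solution Approaches

The ellipsoids in Theorem 2 have a correlation bound slightly above $1/n$ and a nonzero midpoint. We now show that both features are needed.

### 3.1 Weakly Correlated Ellipsoids

**Theorem 3.** *If the ellipsoid has correlation $\rho<1/n$, then every midpoint solution $\hat x\in\arg\min\{\hat c^Tx:x\in\{0,1\}^n\}$ of $(UP)$ satisfies*
$$Reg(\hat x)\le\frac{OPT}{1-\rho n}.$$

*Proof.* Let $D$ be the diagonal part of $A=CC^T$. Write $\|h\|_A=\sqrt{h^TAh}$ and $\|h\|_D=\sqrt{h^TDh}$. Let $x^*$ be optimal, and let $y$ attain the maximum in (1) for $\hat x$.

Split $\hat x-y=f+g$, where $f$ is the part on $\{i:\hat x_i\ne x_i^*\}$ and $g$ is the part on the remaining indices. Then $x^*+f$ and $x^*+f-g$ are binary vectors. Since $\hat x$ is optimal for $\hat c$ in each coordinate, $\hat c^Tf\le0$. Using these two vectors in (1) for $x^*$, we get
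$$OPT\ge\|f\|_A\qquad\text{and}\qquad OPT\ge\hat c^T(f+g)+\|g-f\|_A.$$
Hence $Reg(\hat x)-OPT\le\|g+f\|_A-\|g-f\|_A$. This difference vanishes if $\|g\|_A=0$. Otherwise it equals
$$\frac{4f^TAg}{\|g+f\|_A+\|g-f\|_A}\le\frac{2|f^TAg|}{\|g\|_A}.$$

As $f$ and $g$ have disjoint supports, the Cauchy–Schwarz inequality gives $|f^TAg|\le\frac{\rho n}{2}\|f\|_D\|g\|_D$. It also gives $\|h\|_A^2\ge(1-\rho n)\|h\|_D^2$ for all $h$. Together,
$$Reg(\hat x)-OPT\le\frac{\rho n}{1-\rho n}\|f\|_A\le\frac{\rho n}{1-\rho n}\,OPT.\qquad∎$$

For $\rho=0$, this recovers the result of [CG16] on axis-parallel ellipsoids. For $\rho=o(1/n)$, the ratio is $1+o(1)$, so the exponent $-1$ in Theorem 2 cannot be lowered.

### 3.2 Ellipsoids Centered at the Origin

The next result is a short application of Nesterov's analysis of hyperplane rounding [Nes98]. Let $\mathcal E$ be the set of positive semidefinite matrices with unit diagonal. For $Z\in\mathcal E$, let $\bar x$ be the sign vector of a centered Gaussian vector with covariance $Z$. Then
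$$\mathbb E[\bar x\bar x^T]=\tfrac2\pi\arcsin[Z]=\tfrac2\pi Z+\big(1-\tfrac2\pi\big)Z'\qquad\text{for some }Z'\in\mathcal E,\tag{5}$$
where the arcsine is applied entrywise.

**Theorem 4.** *For ellipsoids with $\hat c=0$, the solution problem of $(UP)$ has a randomized polynomial-time $1.76$-approximation.*

*Proof.* We may assume $A\ne0$. Let $\bar x=2x-\mathbf 1$ and $q(\bar x)=\bar x^TA\bar x$. Denote the extreme values of $q$ on $\{\pm1\}^n$ by $q_{\min}$ and $q_{\max}$.

By (1), $2Reg(x)=\max_{\bar y\in\{\pm1\}^n}\|\bar x-\bar y\|_A$. Taking a maximizer of $q$ with the better of its two signs gives a lower bound, and the triangle inequality gives an upper bound:
$$\sqrt{q_{\min}+q_{\max}}\le2Reg(x)\le\sqrt{q(\bar x)}+\sqrt{q_{\max}}.\tag{6}$$

Let $\alpha$ and $\beta$ be the minimum and maximum of $\langle A,Z\rangle$ over $\mathcal E$. Applying (5) to a maximizer shows that $q_{\max}-\alpha\ge\frac2\pi(\beta-\alpha)$. Applying it to a minimizer, and using $\alpha\le q_{\min}$, we find
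$$\mathbb E[q(\bar x)]\le\alpha+\big(1-\tfrac2\pi\big)(\beta-\alpha)\le\big(2-\tfrac\pi2\big)q_{\min}+\big(\tfrac\pi2-1\big)q_{\max}\le0.571(q_{\min}+q_{\max}).$$

Since $\operatorname{tr}A\le q_{\max}$, a numerical error of $10^{-3}\operatorname{tr}A$ raises the constant to at most $0.572$. We round a constant number of times and keep the vector with the smallest value of $q$. By Markov's inequality, it satisfies $q(\bar x)\le0.575(q_{\min}+q_{\max})$ with probability at least $2/3$. By (6), the ratio is then at most $1+\sqrt{0.575}<1.76$. ∎

Table 1 collects the results.

| Ellipsoid | Achievable ratio | Excluded under rETH |
|---|---|---|
| Axis-parallel | $1$ [CG16] | – |
| Correlation $\rho<1/n$ | $1/(1-\rho n)$ (Thm. 3) | – |
| Centered at the origin | $1.76$, randomized (Thm. 4) | – |
| Correlation at most $n^{-1+\delta}$ | $2$ [Con12, CG16] | $2-\varepsilon$ (Thm. 2) |
| General | $2$ [Con12, CG16] | $2-\varepsilon$ (Thm. 2) |

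*Table 1: Polynomial-time approximability of the solution problem of $(UP)$. A dash means that no lower bound is claimed.*

## 4 Conclusion

Under rETH, the guarantee of the midpoint solution for ellipsoidal minmax regret cannot be improved, even for the unconstrained problem. Its optimality for axis-parallel ellipsoids extends, up to a factor $1+o(1)$, to correlations of order $o(1/n)$. Under the same hypothesis, correlations of $n^{-1+\delta}$ already rule out every constant ratio below 2.

Our reduction is randomized and takes subexponential time, so it does not show that a $(2-\varepsilon)$-approximation is NP-hard. Whether rETH can be replaced by $\mathsf{NP}\ne\mathsf{RP}$ or $\mathsf P\ne\mathsf{NP}$ remains open. So does the exact threshold for ellipsoids centered at the origin.
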